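# Tight $\mathcal H$-Consistency Bounds for Ranking with Abstention: Counting the Minimizability Gap Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong (2023a) bound the estimation error of a ranker with abstention, plus a minimizability gap, by a function of the corresponding surrogate quantity. We show that a second minimizability gap can be added to the left-hand side at no cost. The new bound covers all convex and all symmetric S-shaped losses. It is tight for linear functions and for one-hidden-layer networks, both in the bounding function and in the coefficients of the gaps.

The second gap matters whenever preferences are intransitive. The earlier bound then stays above a positive constant however large the network is. For the sigmoid loss and unrestricted networks, the gaps in our bound cancel exactly. More generally, among losses that are concave on the negative half-line or convex on the positive one, we characterize those that admit a bound without gaps. We also treat bipartite ranking.

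## 1 Introduction

Score-based ranking algorithms replace the misranking loss by a surrogate, such as the hinge, exponential or sigmoid loss of a score difference. An $\mathcal H$-consistency bound (Awasthi et al., 2022) quantifies what this achieves within a hypothesis set $\mathcal H$. In ranking with abstention, pairs at distance at most $\gamma$ are left unranked. The main theorem of Mao et al. (2023a) states that, for these three losses and for linear functions and one-hidden-layer networks,

$$
\mathcal E_{\rm abs}(h)+\mathcal M_{\rm abs}(\mathcal H)\le \Gamma_0\big(\mathcal E_{\mathsf L_\Phi}(h)+\mathcal M_{\mathsf L_\Phi}(\mathcal H)\big). \tag{1}
$$

Here $\mathcal E$ is an estimation error, $\mathcal M$ a minimizability gap, and $\Gamma_0$ an explicit function. Later work changes the right-hand side or the hypothesis set, and keeps a left-hand side of this form (Mao et al., 2025; Mohri and Zhong, 2026).

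In classification, the gaps vanish once $\mathcal H$ is rich enough. In ranking they need not, because scores are transitive and preferences can contain cycles. Even for the set of all scoring functions, $\mathcal M_{\rm abs}$ equals $1/3$ on a noiseless three-cycle, and it can approach $1/2$. We will see that (1) never certifies an estimation error below this level.

Is this floor real, or does it come from the analysis? We prove

$$
\mathcal E_{\rm abs}(h)+\mathcal M_{\rm abs}(\mathcal H)+\mathcal M_{\rm abs}(\mathcal H^\sharp)\le \Gamma\big(\mathcal E_{\mathsf L_\Phi}(h)+\mathcal M_{\mathsf L_\Phi}(\mathcal H)\big),
$$

where $\Gamma\le\Gamma_0$ and $\mathcal H^\sharp$ consists of the injective rescorings of members of $\mathcal H$. This form holds if $h$ has no ties or if the order in which a pair is presented is immaterial. An explicit tie correction covers all other cases.

We show that the bound is tight. For the sigmoid loss it removes the floor: over unrestricted networks, the target estimation error is at most the surrogate estimation error on the pairs that are ranked. No transitivity assumption is needed.

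**Technical novelty.** Bound (1) compares the two losses of a single hypothesis on one pair at a time, which does not use transitivity. We compare the surrogate loss of $h$ with the target losses of two rankers. One is $h$. The other is obtained by cutting the score axis into random blocks and reversing the order inside each block. The second ranker is also a scoring function, so it pays a minimizability gap of its own.

**Structure of the paper.** Section 2 gives the main bound and its tightness. Section 3 treats bipartite ranking. Section 4 studies when the gaps can be removed. Appendix A discusses related work, and the remaining appendices contain the proofs.

## 2 General Pairwise Ranking with Abstention

### 2.1 Preliminaries

We use the setting of Mao et al. (2023a). Let $\mathcal X$ be the unit $\ell_p$ ball of $\mathbb R^d$, let $q$ be conjugate to $p$, and let $0\le\gamma<2$. A triple $(x,x',y)$ is drawn from a distribution on $\mathcal X\times\mathcal X\times\{-1,+1\}$. Write

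$$
\Delta h=h(x')-h(x),\qquad F=\mathbf 1_{\|x-x'\|_p>\gamma},
$$

and call a pair *far* if $F=1$. With $\operatorname{sign}(0)=+1$ and abstention cost $c$, the target and surrogate losses are

$$
\mathsf L_{\rm abs}=F\,\mathbf 1_{y\ne\operatorname{sign}(\Delta h)}+c(1-F),\qquad
\mathsf L_\Phi=\Phi(y\Delta h),\qquad
\mathsf L^\gamma_\Phi=F\,\Phi(y\Delta h).
$$

Throughout, $\Phi\colon\mathbb R\to[0,\infty)$ is continuous and non-increasing. Earlier work uses $\mathsf L_\Phi$. The variant $\mathsf L_\Phi^\gamma$ ignores the pairs on which the learner abstains.

For a loss $\mathsf L$ and a set $\mathcal H$ of Borel functions, let $\mathcal R_{\mathsf L}(h)$ be the expected loss and $\mathcal R^*_{\mathsf L}(\mathcal H)$ its infimum over $\mathcal H$. The estimation error and the minimizability gap are

$$
\mathcal E_{\mathsf L}(h)=\mathcal R_{\mathsf L}(h)-\mathcal R_{\mathsf L}^*(\mathcal H),\qquad
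\mathcal M_{\mathsf L}(\mathcal H)=\mathcal R^*_{\mathsf L}(\mathcal H)-\mathbb E\Big[\inf_{h\in\mathcal H}\mathbb E[\mathsf L\mid x,x']\Big].
$$

We assume that the pointwise infimum is measurable and that $\mathcal R^*_{\mathsf L}(\mathcal H)$ is finite. The subscript "abs" refers to $\mathsf L_{\rm abs}$.

**Hypothesis sets.** Let $\mathcal H_{\rm all}$ be the set of all Borel functions. For $W,B,\Lambda>0$ and $n\ge1$, let

$$
\begin{aligned}
\mathcal H_{\rm lin}&=\{x\mapsto w\cdot x+b:\ \|w\|_q\le W,\ |b|\le B\},\\
\mathcal H_{\rm NN}&=\Big\{x\mapsto\sum_{j=1}^n u_j(w_j\cdot x+b_j)_+:\ \|u\|_1\le\Lambda,\ \|w_j\|_q\le W,\ |b_j|\le B\Big\}.
\end{aligned}
$$

We say that $\mathcal H$ has *reach* $s\in(0,\infty]$ if, for every far pair and every real $v$ with $|v|\le s$, some $h\in\mathcal H$ has $\Delta h=v$. For $\gamma>0$, Lemma 7 gives

$$
s=W\gamma\ \text{ for }\mathcal H_{\rm lin},\qquad s=\Lambda\min\{W\gamma,\ B+W\gamma/2\}\ \text{ for }\mathcal H_{\rm NN}. \tag{2}
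$$

The set of rescorings of $\mathcal H$ is

$$
\mathcal H^\sharp=\{\psi\circ h:\ h\in\mathcal H,\ \psi\colon\mathbb R\to\mathbb R\text{ Borel and injective}\}.
$$

If $\mathcal H$ has positive reach, then $\mathcal M_{\rm abs}(\mathcal H_{\rm all})\le\mathcal M_{\rm abs}(\mathcal H^\sharp)\le\mathcal M_{\rm abs}(\mathcal H)$.

**Ties.** A distribution is *symmetric* if $(x,x',y)$ and $(x',x,-y)$ have the same law. Presenting each pair in random order ensures this, and it places no restriction on cycles. Define

$$
T(h)=\mathbb E[F\,y\,\mathbf 1_{\Delta h=0}].
$$

This term vanishes if the distribution is symmetric, or if $h$ almost surely has no ties on far pairs.

**Losses.** We call $\Phi$ *admissible* if there is an odd, continuous, non-decreasing function $\varphi$, concave on $[0,\infty)$, such that

$$
\Phi(u)\ge\Phi(0)-\varphi(u)\qquad\text{for all }u\in\mathbb R.
$$

Every convex $\Phi$ is admissible, by a supporting line at $0$. So is every symmetric S-shaped loss, meaning one for which equality holds. Examples are the sigmoid, symmetric ramp and probit losses.

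Put

$$
\Phi_{\rm o}(v)=\frac{\Phi(-v)-\Phi(v)}2,\qquad \Phi_{\rm e}(v)=\frac{\Phi(v)+\Phi(-v)}2-\Phi(0).
$$

Admissibility gives $\Phi_{\rm e}\ge0$. For $t\in[0,1]$ and $\epsilon\ge0$, define

$$
\Psi(t)=\sup_{v\in[0,s]\cap\mathbb R}\{t\,\Phi_{\rm o}(v)-\Phi_{\rm e}(v)\},\qquad
\Gamma(\epsilon)=\max\{t\in[0,1]:\Psi(t)\le\epsilon\}.
$$

The function $\Psi$ is the transform of Bartlett et al. (2006), in the bounded form of Awasthi et al. (2022). It is convex and non-decreasing, with $\Psi(0)=0$. Hence $\Gamma$ is concave and non-decreasing.

### 2.2 $\mathcal H$-consistency bounds with two target gaps

**Theorem 1 (Bounds for the pairwise abstention loss).** *Let $\Phi$ be admissible, let $\mathcal H$ have reach $s$, and let $\mathsf L$ be $\mathsf L_\Phi$ or $\mathsf L_\Phi^\gamma$. For every distribution and every $h\in\mathcal H$,*

$$
\mathcal E_{\rm abs}(h)+\mathcal M_{\rm abs}(\mathcal H)+\big(\mathcal M_{\rm abs}(\mathcal H^\sharp)+T(h)\big)_+\ \le\ \Gamma\big(\mathcal E_{\mathsf L}(h)+\mathcal M_{\mathsf L}(\mathcal H)\big). \tag{3}
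$$

The table compares $\Gamma$ with the function $\Gamma_0$ of Mao et al. (2023a, Theorem 1). The entries for $\Gamma$ are to be capped at $1$.

| $\Phi(u)$ | $\Gamma(\epsilon)$ | $\Gamma_0(\epsilon)$ |
|---|---|---|
| $(1-u)_+$ | $\epsilon/\min\{s,1\}$ | $\epsilon/\min\{s,1\}$ |
| $1-\tanh(ku)$ | $\epsilon/\tanh(ks)$ | $\epsilon/\tanh(ks)$ |
| $e^{-u}$ | $\sqrt{2\epsilon-\epsilon^2}$ if $\epsilon\le1-\frac1{\cosh s}$, otherwise $\frac{\epsilon+\cosh s-1}{\sinh s}$ | $\max\{\sqrt{2\epsilon},\ 2\epsilon\coth s\}$ |

In each row $\Gamma\le\Gamma_0$, so (3) implies (1) for every distribution. The exact $\Psi$ for the exponential loss already appears in the earlier proof. The new ingredient is the third term on the left. When $T(h)=0$, it lowers the bound on the estimation error by $\mathcal M_{\rm abs}(\mathcal H^\sharp)$.

For networks, the earlier statement uses $s=\Lambda W\gamma$ for every $B$. This agrees with (2) when $B\ge W\gamma/2$, and our comparisons refer to that range. For smaller $B$, the next theorem shows that (2) is the correct value.

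### 2.3 Tightness

**Theorem 2 (Tightness).** *Let $d\ge2$ and $\gamma>0$. Let $\mathcal H$ be $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm NN}$, with $s$ given by (2), and let $\Phi$ be admissible. Fix $t,\alpha,\kappa\in[0,1]$ with $\alpha+\kappa\le1$. There are symmetric distributions, each supported on finitely many far pairs, and hypotheses $h_N\in\mathcal H$ such that, as $N\to\infty$,*

$$
\mathcal E_{\rm abs}(h_N)\to(1-\kappa)t,\qquad \mathcal M_{\rm abs}(\mathcal H)\to\frac{\kappa t}2,\qquad \mathcal M_{\rm abs}(\mathcal H^\sharp)\to\frac{\kappa t}2,
$$

$$
\mathcal E_{\mathsf L_\Phi}(h_N)\to\alpha\Psi(t),\qquad \mathcal M_{\mathsf L_\Phi}(\mathcal H)\to(1-\alpha)\Psi(t).
$$

Along this sequence the left-hand side of (3) tends to $t$, and the argument of $\Gamma$ tends to $\Psi(t)$. Thus every continuous non-decreasing function that can replace $\Gamma$ is at least $\Gamma$. Taking $\alpha=0$, this holds for every split of $t$ between estimation error and gaps, even for near-minimizers of the surrogate. Taking $t=\kappa=1$ shows that neither target gap in (3) can have a larger coefficient.

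The use of $\mathcal H^\sharp$ and the tie correction are also needed, as Appendix D shows.

## 3 Bipartite Ranking with Abstention

### 3.1 Preliminaries

Now $(x,y)$ and $(x',y')$ are independent draws from one distribution on $\mathcal X\times\{-1,+1\}$. Let $\ell(u)=\mathbf 1_{u<0}+\frac12\mathbf 1_{u=0}$. The bipartite losses can be written as

$$
\widetilde{\mathsf L}_{\rm abs}=F\,\mathbf 1_{y\ne y'}\,\ell(y'\Delta h)+c(1-F),\qquad
\widetilde{\mathsf L}_\Phi=\mathbf 1_{y\ne y'}\,\Phi(y'\Delta h).
$$

We mark their estimation errors and gaps with a tilde. Put $\pi=\mathbb P(y\ne y',\,F=1)\le\frac12$. We assume $\pi>0$, since otherwise the target risk does not depend on $h$.

### 3.2 $\mathcal H$-consistency bounds with two target gaps

**Theorem 3 (Bounds for the bipartite abstention loss).** *Let $\Phi$ be admissible and let $\mathcal H$ have reach $s$. For $h\in\mathcal H$, put $\epsilon=\widetilde{\mathcal E}_\Phi(h)+\widetilde{\mathcal M}_\Phi(\mathcal H)$. Then*

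$$
\widetilde{\mathcal E}_{\rm abs}(h)+\widetilde{\mathcal M}_{\rm abs}(\mathcal H)+\widetilde{\mathcal M}_{\rm abs}(\mathcal H^\sharp)\le\pi\,\Gamma(\epsilon/\pi)\le\tfrac12\Gamma(2\epsilon).
$$

For the hinge and sigmoid losses, this adds the second gap to Theorem 2 of Mao et al. (2023a) and keeps its constants.

For the exponential loss, the right-hand side is $\sqrt{\epsilon-\epsilon^2}$ when $2\epsilon\le1-1/\cosh s$. This is below the earlier expression $\max\{\sqrt\epsilon,\epsilon\coth s\}$. For larger $\epsilon$ the earlier expression can fail, as shown in Appendix E, and Theorem 3 gives a valid replacement. We do not claim that $\frac12\Gamma(2\epsilon)$ is optimal for the exponential loss.

## 4 Importance of the Second Gap

In this section we return to general pairwise ranking, and all distributions are symmetric. By Theorem 1, the upper bound on $\mathcal E_{\rm abs}(h)$ supplied by (1) satisfies

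$$
\Gamma_0\big(\mathcal E_{\mathsf L}(h)+\mathcal M_{\mathsf L}(\mathcal H)\big)-\mathcal M_{\rm abs}(\mathcal H)\ \ge\ \mathcal E_{\rm abs}(h)+\mathcal M_{\rm abs}(\mathcal H_{\rm all}).
$$

This holds for both $\mathsf L_\Phi$ and $\mathsf L^\gamma_\Phi$. So (1) cannot establish consistency on any distribution with $\mathcal M_{\rm abs}(\mathcal H_{\rm all})>0$.

For the sigmoid loss on $\mathcal H_{\rm all}$, we have $\Gamma(\epsilon)=\min\{\epsilon,1\}$. The gap of $\mathsf L_\Phi^\gamma$ is exactly $2\mathcal M_{\rm abs}(\mathcal H_{\rm all})$, as shown in Appendix F. The gaps in (3) therefore cancel. We now determine which other losses admit a bound without gaps.

### 4.1 Positive results for unrestricted networks

Let $\mathcal H_\infty$ be the set of all one-hidden-layer ReLU networks, with no bound on width or weights.

**Theorem 4 (Characterization of gap-free bounds).** *Let $\mathcal H$ be $\mathcal H_\infty$ or $\mathcal H_{\rm all}$, and let $\mathsf L=\mathsf L^\gamma_\Phi$. Assume that $\Phi$ is non-constant, and either concave on $(-\infty,0]$ or convex on $[0,\infty)$. The following are equivalent.*

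1. *There is a non-decreasing $\omega$ with $\omega(0+)=0$ such that $\mathcal E_{\rm abs}(h)\le\omega(\mathcal E_{\mathsf L}(h))$ for all $h\in\mathcal H$ and all symmetric distributions.*
2. *$\Phi$ is bounded, and $\Phi(u)+\Phi(-u)\ge\Phi(-\infty)+\Phi(+\infty)$ for all $u$.*
3. *There is $\lambda>0$ such that $\mathcal E_{\rm abs}(h)\le\mathcal E_{\mathsf L}(h)/\lambda$ for all $h\in\mathcal H$ and all symmetric distributions.*

*If these hold and $\Phi$ is concave on $(-\infty,0]$, the largest valid $\lambda$ is $\Phi(0)-\Phi(+\infty)$. The implication from 1 to 2 needs no convexity or concavity.*

The sigmoid, symmetric ramp and probit losses satisfy condition 2. The truncated hinge loss $\min\{\tau,(1-u)_+\}$ with $\tau\ge1$ satisfies it exactly when $\tau\le2$. Every non-constant convex loss fails it, and so does the bounded loss $(1+e^u)^{-2}$.

**Corollary 5 (Sigmoid loss and bounded networks).** *Let $\Phi(u)=1-\tanh(ku)$ with $k>0$, and let $\mathsf L=\mathsf L^\gamma_\Phi$. For every symmetric distribution and every $h\in\mathcal H_{\rm NN}$,*

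$$
\mathcal R_{\rm abs}(h)-\mathcal R^*_{\rm abs}(\mathcal H_{\rm all})\le\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L}(\mathcal H_{\rm NN})+A_{n,\Lambda},
$$

*where $A_{n,\Lambda}=\mathcal R^*_{\mathsf L}(\mathcal H_{\rm NN})-\mathcal R^*_{\mathsf L}(\mathcal H_{\rm all})\to0$ as $n,\Lambda\to\infty$. Moreover, for fixed $\Lambda$, we have $\mathcal M_{\rm abs}(\mathcal H_{\rm NN})\to\mathcal M_{\rm abs}(\mathcal H_{\rm all})$ as $n\to\infty$.*

The multiplicative constant is $1$ for all $k$, $W$ and $\gamma$, including $\gamma=0$. The last assertion shows that the two target gaps in (3) coincide in the limit of large width.

### 4.2 Negative results for bounded hypothesis sets

With fixed norm constraints, some additive term must remain. Taking $t=1$ and $\alpha=\kappa=0$ in Theorem 2 gives the following.

**Corollary 6 (Abstention alone does not remove the gaps).** *Under the assumptions of Theorem 2, suppose that $\omega$ is non-decreasing and that $\mathcal E_{\rm abs}(h)\le\omega(\mathcal E_{\mathsf L_\Phi}(h))$ for all $h\in\mathcal H$ and all symmetric distributions. Then $\omega(\epsilon)\ge1$ for every $\epsilon>0$. The same holds for $\mathsf L_\Phi^\gamma$.*

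For these losses and hypothesis sets, the negative result that Mao et al. (2023a) prove without abstention therefore persists for every $0<\gamma<2$.

## 5 Conclusion

The transitivity of scores supplies a second target minimizability gap in the $\mathcal H$-consistency bounds for ranking with abstention. The resulting general pairwise bound is tight. For the sigmoid loss it yields consistency under arbitrary intransitive preferences. It remains open to give an explicit characterization of gap-free bounds with no assumption on the shape of $\Phi$.

## Appendix A. Related work

The closest results are those of Mao et al. (2023a,b), who introduced this abstention model and proved bounds of the form (1). Mao et al. (2025) allow instance-dependent factors in the pointwise comparison. Mohri and Zhong (2026) treat hypothesis sets that separate every pair by a fixed margin. They also treat margin-shifted losses, at the price of a further approximation term. To our knowledge, no earlier bound contains a second target gap.

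Duchi et al. (2013) and Calauzènes et al. (2012) showed that convex score-based surrogates are inconsistent for pairwise disagreement. The convex case of Theorem 4 is thus known in substance. Duchi et al. also note that minimizing the target risk is NP-hard. Our results for non-convex losses make no computational claim.

In bipartite ranking, preferences are transitive. Consistency in that setting was studied by Gao and Zhou (2015) and, for symmetric losses such as the sigmoid, by Charoenphakdee et al. (2019). For general preferences, An et al. (2026) prove consistency of a smoothed Kemeny loss as its temperature tends to zero. Corollary 5 is quantitative and holds at any fixed temperature.

The Gumbel representation of the Luce model (Yellott, 1977) expresses the sigmoid risk through a randomly perturbed ranking. That representation controls the perturbed ranking, whereas our bound controls the order induced by $h$ itself. For losses such as $\min\{1,(1-u)_+\}$, which dominate the zero-one loss and converge to it under scaling, a gap-free bound is elementary.

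We use three classical devices:

- mixtures of triangular functions (Pólya, 1949);
- their realization by randomly shifted grids, as in random binning (Rahimi and Recht, 2007);
- random orientations that no order fits well (Erdős and Moon, 1965).

The step we add is to reverse the order inside the grid cells and charge the resulting ranker a minimizability gap.

## Appendix B. General tools

Let $\delta=\mathbb E[y\mid x,x']$. On a far pair with $\Delta h=u$, the conditional surrogate risk is

$$
C(\delta,u)=\tfrac{1+\delta}2\Phi(u)+\tfrac{1-\delta}2\Phi(-u)=\Phi(0)+\Phi_{\rm e}(u)-\delta\,\Phi_{\rm o}(u).
$$

The conditional target risk is $(1-\delta\operatorname{sign}u)/2$. Its infimum over a set of positive reach is $(1-|\delta|)/2$. For a Borel function $f$, define

$$
r(f)=\tfrac12\,\mathbb E\big[F\,(|\delta|-\delta\operatorname{sign}\Delta f)\big].
$$

For $\mathcal H$ of positive reach and $h\in\mathcal H$, we then have

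$$
\mathcal E_{\rm abs}(h)+\mathcal M_{\rm abs}(\mathcal H)=r(h),\qquad
\mathcal M_{\rm abs}(\mathcal H)=\inf_{\mathcal H}r,\qquad
\mathcal M_{\rm abs}(\mathcal H^\sharp)=\inf_{\mathcal H^\sharp}r. \tag{4}
$$

For a symmetric distribution, $T(f)=0$, so ties cost one half:

$$
\mathcal R_{\rm abs}(f)=c\,\mathbb P(F=0)+Q(f),\qquad Q(f)=\mathbb E[F\,\ell(y\Delta f)]. \tag{5}
$$

In examples, a *comparison* $a\to b$ of strength $t$ splits its mass equally between the pair $(a,b)$ with $\delta=t$ and the pair $(b,a)$ with $\delta=-t$. Mixtures of comparisons are symmetric.

**Lemma 7 (Reach).** *For $\gamma>0$, the sets $\mathcal H_{\rm lin}$ and $\mathcal H_{\rm NN}$ have the reach $s$ given in (2). On the pair $(-\frac\gamma2e_i,\frac\gamma2e_i)$, the possible values of $\Delta h$ form exactly $[-s,s]$. Each is attained by a hypothesis that depends only on coordinate $i$.*

*Proof.* Let $D=\|x'-x\|_p\ge\gamma$. Choose $w$ with $\|w\|_q=W$ and $w\cdot(x'-x)=WD$. For the pair in the statement, take $w=We_i$. The linear case follows by scaling $w$ and by Hölder's inequality.

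For networks, one of $w\cdot x'$ and $-w\cdot x$ is at least $WD/2$. After replacing $(x,x',w)$ by $(x',x,-w)$ if necessary, assume that it is the first. Then

$$
(w\cdot x'+B)_+-(w\cdot x+B)_+=\min\{WD,\ w\cdot x'+B\}\ge\min\{W\gamma,\ B+W\gamma/2\}.
$$

Multiplying this unit by a weight in $[-\Lambda,\Lambda]$ gives every value in $[-s,s]$.

Conversely, at the points $\pm\frac\gamma2e_i$, the two values of any unit lie in $[0,B+W\gamma/2]$ and differ by at most $W\gamma$. Hence $|\Delta h|\le s$. ∎

Let $\mathcal G$ be the set of odd, continuous, non-decreasing functions $g\colon\mathbb R\to[-1,1]$ that are concave on $[0,\infty)$.

**Lemma 8 (Random block reversal).** *For every $g\in\mathcal G$ there is a random injective Borel map $\psi\colon\mathbb R\to\mathbb R$ such that, for all $z<z'$,*

$$
\mathbb P\big(\psi(z)<\psi(z')\big)=g(z'-z).
$$

*Proof.* For $a\in(0,\infty)$ and $U$ uniform on $[0,1)$, set

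$$
\psi_{a,U}(z)=2\lfloor z/a+U\rfloor-(z/a+U).
$$

On the cell where $\lfloor z/a+U\rfloor=j$, this map is strictly decreasing, with values in $(j-1,j]$. It is therefore injective, and it preserves the order of two points exactly when they lie in different cells. That event has probability $\min\{1,(z'-z)/a\}$. For $a=\infty$, set $\psi_{\infty,U}(z)=-z$, for which the same formula holds.

The right derivative $g'$ is non-increasing and right-continuous on $(0,\infty)$. It tends to $0$ at infinity because $g$ is bounded. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((v,\infty))=g'(v)$. For $u\ge0$, Tonelli's theorem gives

$$
g(u)=\int_0^ug'(v)\,dv=\int\min\{u,a\}\,\nu(da)=\int\min\{1,u/a\}\;a\,\nu(da).
$$

Letting $u\to\infty$ shows that $a\,\nu(da)$ has total mass $g(\infty)\le1$. Put the remaining mass at $a=\infty$, and draw $a$ from the resulting law, independently of $U$. Then $\psi=\psi_{a,U}$ has the required property. It is jointly measurable in $(a,U,z)$. ∎

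**Lemma 9 (Two rankers).** *Let $\mathcal H$ have positive reach. For every $h\in\mathcal H$ and $g\in\mathcal G$,*

$$
\mathbb E\big[F\,(|\delta|-\delta\,g(\Delta h))\big]\ \ge\ r(h)+\big(\mathcal M_{\rm abs}(\mathcal H^\sharp)+T(h)\big)_+.
$$

*Proof.* Draw $\psi$ from Lemma 8, independently of the data. If $\Delta h\ne0$, then

$$
\operatorname{sign}\Delta h+\mathbb E_\psi\operatorname{sign}\Delta(\psi\circ h)=2g(|\Delta h|)\operatorname{sign}\Delta h=2g(\Delta h).
$$

If $\Delta h=0$, the left-hand side equals $2$ and $g(\Delta h)=0$. Since $T(h)=\mathbb E[F\delta\mathbf 1_{\Delta h=0}]$, Fubini's theorem gives

$$
\mathbb E\big[F\,(|\delta|-\delta\,g(\Delta h))\big]=r(h)+\mathbb E_\psi\big[r(\psi\circ h)+T(h)\big].
$$

By (4), $r(\psi\circ h)+T(h)\ge\mathcal M_{\rm abs}(\mathcal H^\sharp)+T(h)$. Also $r(\psi\circ h)+T(h)\ge0$. Indeed, its integrand is $F(|\delta|+\delta)/2$ on the ties of $h$, and is the non-negative integrand of $r(\psi\circ h)$ elsewhere. ∎

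## Appendix C. Bounds for general pairwise ranking (Proof of Theorem 1)

On a far pair, write $\Delta C=C(\delta,\Delta h)-\inf_{f\in\mathcal H}C(\delta,\Delta f)$ for the surrogate calibration gap. We bound it from below on correctly ranked pairs as well as on misranked ones.

**Lemma 10.** *Under the assumptions of Theorem 1, let $v\in[0,s]$ be finite with $\Phi_{\rm o}(v)>0$, and set*

$$
g_v(u)=\max\big\{-1,\ \min\{1,\ \varphi(u)/\Phi_{\rm o}(v)\}\big\}.
$$

*Then $g_v\in\mathcal G$, and on every far pair*

$$
\Delta C\ge\Phi_{\rm o}(v)\big(|\delta|-\delta\,g_v(\Delta h)\big)-\Phi_{\rm e}(v).
$$

*Proof.* The function $g_v$ is odd, continuous and non-decreasing. On $[0,\infty)$ it is a minimum of two concave functions. Thus $g_v\in\mathcal G$.

Put $u=\operatorname{sign}(\delta)\,\Delta h$. Then $C(\delta,\Delta h)=C(|\delta|,u)$ and $\delta g_v(\Delta h)=|\delta|g_v(u)$.

If $\varphi(u)\ge\Phi_{\rm o}(v)$, then $g_v(u)=1$. The claimed lower bound is then $-\Phi_{\rm e}(v)\le0$, and it holds because $\Delta C\ge0$.

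Otherwise $\varphi(u)\le\Phi_{\rm o}(v)g_v(u)$. Admissibility at $u$ and at $-u$ gives $C(|\delta|,u)\ge\Phi(0)-|\delta|\varphi(u)$. By the reach assumption, some $f\in\mathcal H$ has $\Delta f=\operatorname{sign}(\delta)\,v$. Therefore

$$
\begin{aligned}
\Delta C&\ge C(|\delta|,u)-C(|\delta|,v)\\
&\ge|\delta|\big(\Phi_{\rm o}(v)-\varphi(u)\big)-\Phi_{\rm e}(v)\\
&\ge|\delta|\,\Phi_{\rm o}(v)\big(1-g_v(u)\big)-\Phi_{\rm e}(v).\qquad∎
\end{aligned}
$$

*Proof of Theorem 1.* Let $t$ be the left-hand side of (3), and let $\epsilon=\mathcal E_{\mathsf L}(h)+\mathcal M_{\mathsf L}(\mathcal H)$. By (4), $t$ is the right-hand side of Lemma 9. That lemma with $g=0$ gives $0\le t\le1$.

The quantity $\epsilon$ is the expected calibration gap of $\mathsf L$. Pairs that are not far contribute a non-negative amount, so $\epsilon\ge\mathbb E[F\,\Delta C]$. For finite $v\in[0,s]$ with $\Phi_{\rm o}(v)>0$, Lemmas 10 and 9 give

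$$
\epsilon\ge\Phi_{\rm o}(v)\,\mathbb E\big[F(|\delta|-\delta g_v(\Delta h))\big]-\Phi_{\rm e}(v)\,\mathbb E[F]\ge t\,\Phi_{\rm o}(v)-\Phi_{\rm e}(v).
$$

If $\Phi_{\rm o}(v)=0$, the last expression is non-positive, so it is again at most $\epsilon$. Taking the supremum over $v$ gives $\Psi(t)\le\epsilon$, that is, $t\le\Gamma(\epsilon)$. ∎

**Hinge loss.** The expression $t\Phi_{\rm o}(v)-\Phi_{\rm e}(v)$ equals $tv$ for $v\le1$ and $t-(1-t)(v-1)/2$ for $v>1$. Hence $\Psi(t)=t\min\{s,1\}$.

**Exponential loss.** The expression is $t\sinh v-\cosh v+1$. Hence $\Psi(t)=1-\sqrt{1-t^2}$ for $t\le\tanh s$, and $\Psi(t)=t\sinh s-\cosh s+1$ otherwise. Inverting gives the entry in the table. On the first branch, $\Gamma(\epsilon)\le\sqrt{2\epsilon}$. On the second, $\cosh s-1<\epsilon\cosh s$, so

$$
\Gamma(\epsilon)<\epsilon\,\frac{1+\cosh s}{\sinh s}<2\epsilon\coth s.
$$

**Sigmoid loss.** Here $\Phi_{\rm e}=0$ and $\Phi_{\rm o}(v)=\tanh(kv)$. Hence $\Psi(t)=t\tanh(ks)$.

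## Appendix D. Tightness (Proof of Theorem 2)

**An orientation that no order fits.** Orient the $N^2$ edges of the complete bipartite graph $K_{N,N}$ independently and uniformly. Fix a linear order of the vertices. By Hoeffding's inequality, the fraction of edges that disagree with it differs from $1/2$ by more than $N^{-1/4}$ with probability at most $2e^{-2N^{3/2}}$.

There are $(2N)!$ orders. So for large $N$, some orientation has disagreement $\frac12\pm N^{-1/4}$ with every order. Fix such an orientation. The same estimate holds for any scoring function when ties count one half: average over one way of breaking the ties and its reverse.

**The distribution.** Let $\zeta=1/N$ and $\rho=\gamma/2+\zeta$. We use three groups of comparisons, all of strength $t$.

- Group A has mass $\alpha$, on the comparison $-\rho e_2\to\rho e_2$.
- Group B has mass $1-\alpha-\kappa$, split equally between $(\rho e_1-\zeta e_2)\to-\rho e_1$ and $-\rho e_1\to(\rho e_1+\zeta e_2)$.
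- Group C has mass $\kappa$, spread uniformly over the oriented edges above. The two sides of the graph are placed at $-\rho e_1-\frac{i\zeta}{N+1}e_2$ and $\rho e_1+\frac{j\zeta}{N+1}e_2$, for $1\le i,j\le N$.

For large $N$, all points lie in $\mathcal X$. The compared pairs are distinct, and each has distance at least $2\rho>\gamma$.

For $\mathcal H_{\rm lin}$, let $h_N(x)=-\zeta Wx_2$. For $\mathcal H_{\rm NN}$, let $h_N(x)=-\zeta\Lambda(\min\{W,B\}x_2+B)_+$. In both cases $\pm h_N\in\mathcal H$, and $h_N$ is a strictly decreasing affine function of $x_2$ on $\mathcal X$.

**Target quantities.** Group C contributes $\kappa t/2+o(1)$ to $r(f)$, uniformly over all $f$. The hypothesis $h_N$ misranks every comparison in groups A and B, and $-h_N$ misranks none of them. By (4), both target gaps tend to $\kappa t/2$, and $\mathcal E_{\rm abs}(h_N)\to(1-\kappa)t$.

**Surrogate quantities.** The members of $\mathcal H$ share a Lipschitz constant, and $\Phi$ is uniformly continuous on bounded intervals. We may therefore evaluate the hypotheses at the limiting points $\pm\frac\gamma2e_1$ and $\pm\frac\gamma2e_2$. This changes each conditional $\mathsf L_\Phi$-risk by $o(1)$, uniformly over $\mathcal H$ and over the comparisons.

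By Lemma 7, every pointwise infimum then equals

$$
\min_{|v|\le s}C(t,v)=\Phi(0)-\Psi(t).
$$

For $f\in\mathcal H$, put $u=f(\frac\gamma2e_1)-f(-\frac\gamma2e_1)$. Half of the mass of group B points in each direction between these two points. The same holds for group C up to $o(1)$, by the disagreement estimate for the scoring function $x\mapsto x_1$. So groups B and C together contribute

$$
(1-\alpha)\big(\Phi(0)+\Phi_{\rm e}(u)\big)+o(1)\ \ge\ (1-\alpha)\Phi(0)+o(1)
$$

to the risk of $f$. Group A contributes at least $\alpha(\Phi(0)-\Psi(t))$.

By Lemma 7, some hypothesis that depends only on $x_2$ is optimal on group A. It has $u=0$, so it attains both lower bounds. Thus $\mathcal R^*_{\mathsf L_\Phi}(\mathcal H)\to\Phi(0)-\alpha\Psi(t)$. Since $\mathcal R_{\mathsf L_\Phi}(h_N)\to\Phi(0)$, the two surrogate limits follow. ∎

**The tie correction is needed.** Take group C alone, with $t=1$, and present every pair in the order for which $y=-1$. Then $r(0)=1$ and $\mathcal M_{\rm abs}(\mathcal H^\sharp)\ge\frac12-o(1)$, whereas $\Gamma\le1$. So (3) would fail at $h=0$ without $T(h)$.

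**The set $\mathcal H^\sharp$ cannot be replaced by $\mathcal H$.** Take $\mathcal H_{\rm lin}$ and the sigmoid loss. Use three equally likely comparisons $-z/2\to z/2$ of strength $1$, with

$$
z\in\{(\gamma+\zeta)e_1,\ \ (\gamma+\zeta)e_2-\zeta e_1,\ \ -(\gamma+\zeta)e_2-\zeta e_1\}.
$$

A positive combination of these vectors is zero. Hence a linear function either misranks one comparison or ties all three, and $\mathcal M_{\rm abs}(\mathcal H_{\rm lin})\ge1/3$. For $h(x)=Wx_1$ we have $r(h)=2/3$, and the right-hand side of (3) tends to $2/3$ as $\zeta\to0$. So no further positive multiple of $\mathcal M_{\rm abs}(\mathcal H_{\rm lin})$ can be added on the left.

## Appendix E. Bounds for bipartite ranking (Proof of Theorem 3)

Let $\mathcal D'$ be the law of $(x,x',y')$ given $y\ne y'$ and $F=1$. Exchanging the two draws shows that $\mathcal D'$ is symmetric. Put $m(x,x')=F\,\mathbb P(y\ne y'\mid x,x')$. The law of $(x,x')$ under $\mathcal D'$ has density $m/\pi$ with respect to its original law.

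By (5), the bipartite target risk of any $f$ equals $c\,\mathbb P(F=0)$ plus $\pi$ times its pairwise target risk under $\mathcal D'$. The same relation holds for the expected pointwise infima, because both signs are available on every far pair. So each of the three target terms is $\pi$ times its counterpart under $\mathcal D'$.

On a far pair, the bipartite surrogate calibration gap is $m$ times the calibration gap under $\mathcal D'$. On the other pairs it is non-negative. Hence the expected surrogate calibration gap under $\mathcal D'$ is at most $\epsilon/\pi$.

Theorem 1 applied to $\mathcal D'$ gives the first inequality. Since $\Gamma$ is concave and $\Gamma(0)\ge0$, the map $\pi\mapsto\pi\Gamma(\epsilon/\pi)$ is non-decreasing. This gives the second. ∎

**The earlier exponential bound.** Take $\mathcal H_{\rm lin}$ with $s=W\gamma=\log(3/2)$. Put equal mass on $\pm\rho e_1$, with deterministic labels $\pm1$. Let $h(x)=-\zeta x_1$, and let $\rho\downarrow\gamma/2$ and $\zeta\downarrow0$.

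All gaps vanish, the target estimation error is $1/2$, and $\epsilon\to(1-e^{-s})/2=1/6$. The earlier expression $\max\{\sqrt\epsilon,\epsilon\coth s\}$ tends to $13/30<1/2$. Theorem 3 gives exactly $1/2$.

## Appendix F. Gap-free bounds (Proofs of Theorem 4 and Corollary 5)

Condition 3 implies condition 1, with $\omega(\epsilon)=\epsilon/\lambda$.

### F.1 Condition 2 implies condition 3

After an increasing affine change of $\Phi$, we may assume that $\Phi(+\infty)=0$ and $\Phi(-\infty)=1$. Then $\Phi(u)+\Phi(-u)\ge1$, and in particular $\Phi(0)\ge1/2$.

For $u\ge0$, set $\chi(u)=1-\Phi(-u)$ if $\Phi$ is concave on $(-\infty,0]$. Otherwise set $\chi(u)=\Phi(u)$. In both cases $\chi$ is continuous, convex, non-increasing and non-negative, and

$$
1-\Phi(-u)\le\chi(u)\le\Phi(u).
$$

Let $\lambda=1-\chi(0)$. In the first case $\lambda=\Phi(0)>0$. In the second case $\lambda=1-\Phi(0)>0$, since $\Phi(0)=1$ would make $\Phi$ constant, and hence concave, on $(-\infty,0]$.

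If $\lambda<1$, let $g$ be the odd extension of $1-\chi/\chi(0)$. If $\lambda=1$, then $\chi=0$, and we take $g=0$. In either case $g\in\mathcal G$ and $(1-\lambda)(1-g)=\chi$ on $[0,\infty)$. With $\psi$ from Lemma 8, we claim that

$$
\Phi(y\Delta h)\ge\lambda\,\ell(y\Delta h)+(1-\lambda)\,\mathbb E_\psi\,\ell\big(y\Delta(\psi\circ h)\big).
$$

To check this, put $u=y\Delta h$.

- If $u>0$, the right-hand side is $\chi(u)\le\Phi(u)$.
- If $u<0$, it is $1-\chi(-u)\le\Phi(u)$.
- If $u=0$, it is $1/2\le\Phi(0)$.

Let $Q^*=\inf_{\mathcal H_{\rm all}}Q$. Multiplying by $F$ and taking expectations gives, for every Borel $h$,

$$
\mathcal R_{\mathsf L}(h)-Q^*\ge\lambda\big(Q(h)-Q^*\big). \tag{6}
$$

We next show that

$$
\mathcal R^*_{\mathsf L}(\mathcal H_\infty)=\mathcal R^*_{\mathsf L}(\mathcal H_{\rm all})=Q^*. \tag{7}
$$

By (6), both infima are at least $Q^*$. Fix a Borel function $f$ and a Borel injection $\iota\colon\mathcal X\to[0,1]$, and put $f_m^\pm=m^2f\pm m\iota$. A far pair has $x\ne x'$, so $\Delta\iota\ne0$. On every far pair, therefore,

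$$
\tfrac12\big[\Phi(y\Delta f_m^+)+\Phi(y\Delta f_m^-)\big]\to\ell(y\Delta f)\qquad\text{as }m\to\infty.
$$

Bounded convergence gives $\mathcal R^*_{\mathsf L}(\mathcal H_{\rm all})\le Q(f)$. This proves the second equality in (7).

One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact subset of $\mathbb R^d$ (Leshno et al., 1993). Together with Lusin's theorem, this shows that every Borel function is an almost-everywhere limit of networks, under the common law of $x$ and $x'$. Since $\Phi$ is bounded and continuous, the first equality in (7) follows.

Equations (5), (6) and (7) now give

$$
\mathcal E_{\rm abs}(h)\le\mathcal R_{\rm abs}(h)-\mathcal R^*_{\rm abs}(\mathcal H_{\rm all})\le\frac{\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L}(\mathcal H_{\rm all})}{\lambda}=\frac{\mathcal E_{\mathsf L}(h)}\lambda. \tag{8}
$$

In the concave case, undoing the normalization gives $\lambda=\Phi(0)-\Phi(+\infty)$. To see that no larger value works, take one far comparison of strength $1$ and let $\Delta h\uparrow0$. Then $\mathcal E_{\rm abs}(h)=1$, while $\mathcal E_{\mathsf L}(h)\to\Phi(0)-\Phi(+\infty)$. ∎

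### F.2 Condition 1 implies condition 2

Both hypothesis sets interpolate arbitrary values on finite sets. For networks, project the points injectively onto a line and interpolate piecewise linearly.

Let $S(u)=(\Phi(u)+\Phi(-u))/2$, and suppose that condition 2 fails. Then $\lim_{u\to\infty}S(u)$, which may be infinite, exceeds $S(v)$ for some $v\ge0$. So there are $\sigma,K>0$ with

$$
S(u)\ge S(v)+\sigma\qquad\text{for all }u\ge K.
$$

Choose the following, in order:

- $\beta\in(0,1)$ with $\beta\Phi(0)<(1-\beta)\sigma/2$;
- $\epsilon\in\big(0,(1-\beta)\sigma/2\big)$ with $\omega(2\epsilon)<\beta/4$;
- $a>0$ with $\Phi(-a)-\Phi(a)\le\epsilon$;
- an odd integer $N\ge5$ with $Na/2\ge K$.

Take distinct points $z_0,\dots,z_N\in\mathcal X$, alternately close to $e_1$ and $-e_1$, so that points with indices of opposite parity are far. Give mass $\beta/N$ to each comparison $z_{i-1}\to z_i$, of strength $1$. Give mass $1-\beta$ to the comparison $z_0\to z_N$, of strength $0$. With $u_i=h(z_i)-h(z_{i-1})$,

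$$
\mathcal R_{\mathsf L}(h)=\frac\beta N\sum_{i=1}^N\Phi(u_i)+(1-\beta)\,S\Big(\sum_{i=1}^Nu_i\Big),\qquad
\mathcal E_{\rm abs}(h)=\frac\beta N\sum_{i=1}^N\ell(u_i).
$$

The choice $u_i=v/N$ shows that $\mathcal R^*_{\mathsf L}(\mathcal H)\le\beta\Phi(0)+(1-\beta)S(v)$.

Pick $h$ so close to optimal that $\mathcal E_{\mathsf L}(h)\le\epsilon$ and $\omega(\mathcal E_{\mathsf L}(h))<\beta/(2N)$. Condition 1 forces $u_i>0$ for all $i$. If at least $N/2$ of the $u_i$ were at least $a$, the sum of all the $u_i$ would be at least $K$. That would give

$$
\mathcal E_{\mathsf L}(h)\ge(1-\beta)\sigma-\beta\Phi(0)>\epsilon,
$$

which is false. So more than $N/2$ of the $u_i$ lie in $(0,a)$.

Replace all but one of these small increments by $-a$, and increase the remaining one so that $\sum_iu_i$ is unchanged. Let $h'\in\mathcal H$ realize the new increments. The surrogate risk rises by at most $\Phi(-a)-\Phi(a)\le\epsilon$, so $\mathcal E_{\mathsf L}(h')\le2\epsilon$. On the other hand,

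$$
\mathcal E_{\rm abs}(h')\ge\frac\beta N\Big(\frac N2-1\Big)\ge\frac\beta4>\omega(2\epsilon).
$$

This contradicts condition 1. ∎

### F.3 Proof of Corollary 5

The sigmoid loss is concave on $(-\infty,0]$ and satisfies condition 2, with $\Phi(0)-\Phi(+\infty)=1$. So (8) gives the stated inequality.

By positive homogeneity of the ReLU, every network can be rewritten with $\|w_j\|_q\le W$ and $|b_j|\le B$. Thus $\mathcal H_\infty$ is the increasing union of the sets $\mathcal H_{\rm NN}$ over $n$ and $\Lambda$. Equation (7) then gives $A_{n,\Lambda}\to0$.

It follows that networks come arbitrarily close to $\mathcal R^*_{\rm abs}(\mathcal H_{\rm all})$. Scaling the output weights by a positive constant leaves the target risk unchanged. So the same is true for any fixed $\Lambda$, which proves the last assertion. ∎

For the sigmoid loss, undoing the normalization in (7) gives $\mathcal R_{\mathsf L}^*(\mathcal H_{\rm all})=2Q^*$. The pointwise infimum on a far pair is $1-|\delta|$, which is twice that of the target loss. Hence $\mathcal M_{\mathsf L}(\mathcal H_{\rm all})=2\mathcal M_{\rm abs}(\mathcal H_{\rm all})$, as stated in Section 4.

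### F.4 Some assumption on the shape of $\Phi$ is needed

Let $\Phi=1-g$, where $g$ is odd and $g(u)=\min\{1,(u-1)_+\}$ for $u\ge0$. This loss has $\Phi_{\rm e}=0$ and satisfies condition 2. Take $\gamma=0$, $\mathcal H=\mathcal H_{\rm all}$, and a three-cycle of equally likely comparisons of strength $1$.

The score increments satisfy $u_1+u_2+u_3=0$, and the surrogate risk is $1-\frac13\sum_ig(u_i)$. We have $\sum_ig(u_i)\le1$, because whenever two increments are positive, the third cancels the contribution of at least one of them.

Thus $(u_1,u_2,u_3)=(-1,-1,2)$ is an exact surrogate minimizer. Its target risk is $2/3$, while the optimum is $1/3$, so no gap-free bound holds. The two sides of (3) would be $1$ and $2/3$. The shape assumptions in Theorems 1 and 4 therefore cannot simply be dropped.
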